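# Entropy Accumulation from the Equation Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard protocol for certifying randomness with a single computationally bounded device, the device commits to an image of a trapdoor claw-free function and is then asked for either a pre-image or an equation. The randomness is taken from the pre-image, which carries at most one bit once the image is known. The equation is checked and discarded. We ask what the min-tradeoff function of this discarded measurement is.

The answer is governed by the security level. Let $\omega_p,\omega_m$ be the two winning probabilities, and suppose that $\Delta=\omega_p+2\omega_m-2$ is positive. Assume that circuits about $q$ times larger than the device, with quantum advice, have advantage at most $1/\log q$ against the adaptive hardcore bit. Then the equation has at least $2\Delta\log q-O(\log\log q)$ bits of entropy given the key, the image and quantum side information. With fresh keys, and with images and pre-images kept private, this entropy accumulates over rounds. The single-round bound is optimal, up to its error term, among black-box reductions with $q$ calls and the same advantage that have no direct access to the device's memory, unless the function family can be broken outright.

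## I. Introduction

A device-independent protocol draws conclusions about an untrusted quantum device from classical interaction alone. In the non-local setting this rests on the separation of two devices. Brakerski, Christiano, Mahadev, Vazirani and Vidick [BCM+21] showed that one device suffices if it cannot break a post-quantum assumption, such as Learning With Errors (LWE), while the protocol runs.

In one round of their protocol, the verifier sends the key $k$ of a pair of claw-free functions, and the device returns an image $y$. An honest device now holds $|0,x_0\rangle+|1,x_1\rangle$, where $x_0,x_1\in\{0,1\}^w$ are the pre-images of $y$. The verifier then runs one of two tests:

- The *pre-image test* asks for one of the pairs $(b,x_b)$.
- The *equation test* asks for a non-trivial pair $m=(u,d)$ with $u=d\cdot(x_0\oplus x_1)$.

The adaptive hardcore bit property says that an efficient algorithm that outputs a pre-image cannot also output an equation that is correct noticeably more than half of the time. We write $\omega_p$ and $\omega_m$ for the probabilities of winning the two tests, and set

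$$\Delta:=\omega_p+2\omega_m-2 .$$

Up to negligible terms, efficient classical devices have $\Delta\le0$ (see, e.g., [ZKL+21]) and the honest device has $\Delta=1$.

Merkulov and Arnon-Friedman [MA23] placed this protocol in the framework of entropy accumulation [DFR20]. Their central object is a *min-tradeoff function*: a lower bound, in terms of $\omega_p$ and $\omega_m$, on the entropy of one round given the adversary's quantum system. They derive one for the pre-image measurement from an uncertainty relation with the equation measurement.

### A. Motivation

The analysis in [MA23] keeps one bit of the equation, namely whether it is valid, and uses it only for testing. Yet the honest equation contains $w$ uniform bits. This suggests exchanging the roles of the two measurements:

> What is the min-tradeoff function of the equation measurement, and what determines its size?

A reduction to qubits cannot answer this question, since it sees at most one bit.

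The expectation that equations are random goes back to [BCM+21]. Its introduction conjectures that, for a generic claw-free function, the pair $(y,d)$ has high min-entropy. We know of no entropy bound for the equation in this protocol. The known bounds concern the bit $b$. The one in [MA23] is at most $1$, and is trivial unless $\omega_m>0.99$ and $\omega_p>1-2.5\cdot10^{-5}$. Later work on computational Bell tests [MA25, MA26] certifies a constant amount of entropy per round in related protocols.

Larger amounts have been obtained by changing the protocol. The closest work is that of Mahadev, Vazirani and Vidick [MVV22]. They send lossy keys in generation rounds, so that $y$ has many pre-images. Under polynomial hardness of LWE they certify a number of bits linear in the dimension, for a sufficiently successful device and without quantum side information. Many bits can also be certified from random circuit sampling, with exponential-time verification [AH23], and from one-shot signatures [CNS26].

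### B. Main ideas and results

We leave the keys, the two tests and the honest device unchanged, and output the equations. As in [BCM+21, MA23], the computational assumption is made against circuits with quantum advice.

1. **One round (Theorem 8).** Suppose that the hardcore bit has advantage at most $\delta$ against circuits about $2^{\kappa/2}\delta^{-1}\ln(4/\delta)$ times larger than the device. Then the equation has entropy at least $\kappa(\Delta-3\delta)-1$, given the key, the image and a purification of the device's state.

2. **Many rounds (Theorem 9).** Under the same assumption, smooth min-entropy accumulates at essentially this rate per equation. Keys are fresh in every round, and images and pre-images stay private. The length of the answers does not enter the bound.

3. **Optimality (Theorem 11 and Corollary 12).** A black-box reduction with $q$ calls and advantage $\delta$ cannot certify more than $\Delta(2\log(q/\delta)+9)$ bits in one round, unless the assumption can be broken outright. Here the reduction has no direct access to the device's private memory.

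For $\delta=1/\log q$, the first and third results meet at

$$2\Delta\log q\pm O(\log\log q).\tag{1}$$

For any constant $\Delta>0$, polynomial security therefore gives $\omega(\log\lambda)$ bits per equation, where $\lambda$ is the security parameter. Security against circuits of size $2^{\lambda^a}$ gives $\Omega(\lambda^a)$ bits. For polynomially many bits we thus assume more than [MVV22] does. The third result shows that, for equations and black-box proofs, this cannot be avoided.

The lower bound uses an asymmetry between the tests: a pre-image can be checked without the trapdoor. An attacker can measure the equation and then use amplitude amplification to return to a state that yields a pre-image. If the equation has entropy below $\kappa$, the return takes about $2^{\kappa/2}$ steps, and the attacker ends up with both answers.

Undoing a measurement with few outcomes is the idea behind the state repair procedure of [CMSZ21], which builds on [MW05]. Our measurement has exponentially many outcomes, and may be predictable only from a system that the attacker does not hold. We therefore express the attack as an operator inequality on the device alone. The same inequality drives the accumulation.

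For the upper bound we build an inefficient device that draws $d$ from a secret list of $N$ strings. We show that about $\sqrt N$ calls are needed to tell it from an efficient device. This is a simulatable attack in the sense of [GW11, Wic13].

## II. Preliminaries

All Hilbert spaces are finite dimensional, and $\log$ is to base 2. Circuits consist of arbitrary one- and two-qubit gates, and their size counts both gates and qubits.

### A. Mathematical background

**Lemma 1 (Jordan).** *Given two projections $P$ and $\Lambda$, the space is an orthogonal sum of subspaces of dimension 1 or 2 that are invariant under both. In a two-dimensional block both projections have rank one. If $\mathrm{Tr}(P\Lambda)=c^2$ in such a block, then $P+\Lambda-\mathbb 1$ has eigenvalues $\pm c$ there.*

**Lemma 2 (Fixed-point amplitude amplification [YLC14]).** *Let $\tau,\delta\in(0,1)$, and let $l$ be an integer with $2l+1\ge\ln(2/\sqrt\delta)/\sqrt\tau$. There are angles $\alpha_j,\alpha'_j$ and a function $f:[0,1]\to[0,1]$, with $f(t)\ge1-\delta$ for $t\ge\tau$, such that the following holds. For all projections $M$ and $P$, the unitary $A=\prod_{j=1}^l e^{i\alpha_jM}e^{i\alpha'_jP}$ satisfies*

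$$MA^\dagger PAM=M\,f(MPM)\,M .$$

The statement in [YLC14] is the case where $M$ has rank one. The general case follows by applying it in each block of Lemma 1.

**Lemma 3 (Hoeffding).** *If $Z$ takes values in an interval of length $r$, then $\mathbb E\,e^{\theta Z}\le e^{\theta\,\mathbb EZ+\theta^2r^2/8}$ for all real $\theta$.*

### B. Entropies

For a classical register $O$, the quantity $2^{-H_{\min}(O|E)}$ is the best probability of guessing $O$ by measuring $E$ [KRS09]. The smooth min-entropy $H^\varepsilon_{\min}$ is the maximum of $H_{\min}$ over states within purified distance $\varepsilon$. This distance does not increase under channels. For unit vectors $a,b$ it equals $\sqrt{1-|\langle a|b\rangle|^2}$, the Euclidean distance from $a$ to the line through $b$.

**Lemma 4 ([Col12]).** *Let $E$ purify a state $\phi$, and let $M$ be the outcome of a projective measurement $\{M^m\}$ on $\phi$. Then*

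$$H(M|E)=D\Big(\phi\,\Big\|\,\sum_mM^m\phi M^m\Big).$$

### C. Post-quantum cryptography

We fix a noisy trapdoor claw-free family $\mathcal F$ [BCM+21, Section 3] and use the following properties.

- A deterministic polynomial-time predicate $\mathrm{Chk}_k(b,x,y)$ decides the pre-image test without the trapdoor. We regard it as defined on all bit strings of the appropriate lengths.
- For a correctly generated key and any $(b,y)$, at most one $x$ passes.
- The trapdoor lets the verifier compute $x_0,x_1$ from $y$. An equation $(u,d)$ is *valid* if $u=d\cdot(x_0\oplus x_1)$ and $d$ lies in the admissible set associated with this claw.
- For a negligible $\eta$, at most an $\eta$ fraction of strings $d$ are inadmissible, and the honest device wins each test with probability at least $1-\eta$.

The register $K$ holds the key together with its trapdoor. The device sees only the key, and we omit the trapdoor from subscripts.

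**Definition 5 (Quantitative adaptive hardcore bit).** The *bias* of an algorithm that receives a fresh key $k$ and outputs $(y,b,x,m)$ is

$$\Pr[\mathrm{Chk}_k(b,x,y)=1,\ m\text{ valid}]-\Pr[\mathrm{Chk}_k(b,x,y)=1,\ m\text{ not valid}].$$

The family is *$(S,\delta)$-secure* if every circuit of size $S$, with any advice state independent of the key, has bias at most $\delta$.

If the algorithm withholds its output when the check fails, its advantage in the usual adaptive hardcore bit game is at least its bias. Hence the usual assumption, against polynomial-size circuits with advice, gives $(S,\delta)$-security for every polynomial $S$, every constant $\delta>0$ and all large $\lambda$.

## III. Randomness certification

We analyze the following protocol.

---

**Protocol 1: Randomness from equations**

**Arguments:** the number of rounds $n$, a probability $\beta\in(0,1)$ and a threshold $\Delta_0$.

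**Process:** For each $i\in[n]$:

1. Sample a fresh key with its trapdoor. Send the key and receive $y_i$.
2. Sample $T_i\in\{0,1\}$ with $\Pr[T_i=1]=\beta$, and send it.
3. Run the pre-image test if $T_i=0$ and the equation test if $T_i=1$. Let $W_i\in\{0,1\}$ indicate a win.
4. Record the score $\chi_i=W_i/(1-\beta)-2$ if $T_i=0$, and $\chi_i=2W_i/\beta-2$ if $T_i=1$.

Abort unless $\sum_i\chi_i\ge n\Delta_0$.

**Output:** $O_i$ is the equation if $T_i=1$, and $\perp$ otherwise.

---

The expected score of a round is $\Delta$. For $\beta=2/3$ the score is $3W_i-2$, so the verifier simply counts wins. The interaction and the abort rule are then those of [MA23, Protocol 1] with every round tested.

### A. Single-round entropy

#### 1. Devices

**Definition 6 (Device).** In one round, a device with memory $R$ acts as follows.

1. On receiving $k$, it applies an instrument with Kraus operators $C_{k,y}:R\to D\otimes L$ and announces $y$. It discards the register $L$.
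2. It answers the challenge with one of two projective measurements on $D$, either $\{\Pi_{k,y}^{b,x}\}$ or $\{M_{k,y}^m\}$.

Its next memory consists of $D$ and the messages of the round. The device has *size $s$* if, in every round, the instrument and the unitaries

$$U_0=\sum_{b,x}\Pi^{b,x}_{k,y}\otimes X^{(b,x)},\qquad U_1=\sum_mM_{k,y}^m\otimes X^m$$

have circuits of size $s$, with $k,y$ as inputs where needed. Here $X^a$ adds the string $a$ to an answer register. We take $s$ to be at least the circuit size of $\mathrm{Chk}$.

Projective measurements lose no generality. Ancillas can be prepared in the first step, and later processing can be moved to the next round.

Let $p(k)$ be the key distribution. For a state $\sigma$ on $R$ and a family of operators $B_{k,y}$ on $D$, write

$$\langle B\rangle_\sigma=\sum_{k,y}p(k)\,\mathrm{Tr}\big(B_{k,y}\,C_{k,y}\sigma C_{k,y}^\dagger\big).$$

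From now on we usually drop the indices $k,y$. Let $P$ be the sum of the $\Pi^{b,x}$ that pass the check, and let $V$ be the sum of the $M^m$ with $m$ valid. Then $\omega_p=\langle P\rangle_\sigma$ and $\omega_m=\langle V\rangle_\sigma$.

Fix $\kappa\ge1$ and $\delta\in(0,1)$. Our assumption for devices of size $s$ is that

$$\mathcal F\text{ is }(c_0\,q\,s,\ \delta)\text{-secure for some }q\ge2^{\kappa/2}\,\delta^{-1}\ln(4/\delta)+5.\tag{2}$$

Here $c_0$ is a universal constant, fixed by the circuit in the next proof.

#### 2. The subspace of unpredictable equations

The following lemma is the only place where the assumption is used.

**Lemma 7.** *Assume (2). For each round of a device of size $s$ there are projections $\Gamma=\Gamma_{k,y}$ on $D$ such that:*

*(a) $\Gamma\le V$;*

*(b) $M^m\Gamma M^m\le2^{-\kappa}M^m$ for every $m$;*

*(c) $\langle\Gamma\rangle_\sigma\ge\langle P\rangle_\sigma+2\langle V\rangle_\sigma-2-3\delta$ for every state $\sigma$ on $R$.*

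*Proof.* Set $\tau=\delta^22^{-\kappa}$ and define

$$Q=\sum_mM^mPM^m,\qquad\Lambda=V\cdot\mathbb 1_{[0,\tau)}(Q),\qquad\Gamma=\mathbb 1_{[\delta^2,1]}(\Lambda P\Lambda).$$

The operator $Q$ gives the probability of still obtaining a pre-image after the equation has been measured. It commutes with every $M^m$. Hence $\Lambda$ is a projection that commutes with $Q$ and with every $M^m$.

1. *Properties (a) and (b).* We have $\Gamma\le\Lambda\le V$, which gives (a). Since $\Gamma\le\delta^{-2}\Lambda P\Lambda$,

$$M^m\Gamma M^m\le\delta^{-2}\Lambda M^mPM^m\Lambda=\delta^{-2}M^m\Lambda Q\le\delta^{-2}\tau M^m=2^{-\kappa}M^m .$$

2. *The attack.* Take the smallest $l$ allowed in Lemma 2. The attacker uses $\sigma$ as advice and runs the instrument to get $y$. It measures the equation to get $m$, applies the unitary of Lemma 2 for the pair $(M^m,P)$, and measures the pre-image. It outputs $(y,b,x,m)$.

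   To apply $e^{i\alpha P}$, it calls $U_0$ on a blank answer register, applies the phase if $\mathrm{Chk}$ accepts, and calls $U_0$ again. It applies $e^{i\alpha M^m}$ in the same way, using $U_1$ and a comparison with $m$. Neither step needs the trapdoor. The attack makes $4l+3\le q$ calls to the device and uses $O(s)$ gates per call, so its size is at most $c_0qs$.

3. *Its bias.* By Lemma 2, the event that the equation is $m$ and the final check passes has POVM element $M^mf(Q)$. Assumption (2) therefore gives

$$\langle(2V-\mathbb 1)f(Q)\rangle_\sigma\le\delta.\tag{3}$$

4. *The weight of $\Lambda$.* We claim that $\Lambda+\delta\mathbb 1\ge(2V-\mathbb 1)(\mathbb 1-f(Q))$. All these operators commute, so it suffices to compare joint eigenvalues.
   - If $V=0$, the right side is at most $0$.
   - If $V=1$ and $Q<\tau$, then $\Lambda=1$.
   - If $V=1$ and $Q\ge\tau$, the right side is at most $\delta$.

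   Together with (3), this gives

$$\langle\Lambda\rangle_\sigma\ge2\langle V\rangle_\sigma-1-2\delta.\tag{4}$$

5. *The weight of $\Gamma$.* We claim that $\Gamma\ge P+\Lambda-(1+\delta)\mathbb 1$. In each block of Lemma 1, either $\Gamma=\Lambda$, or $\Gamma=0$ and $\Lambda$ has rank one. In the first case the claim follows from $P\le\mathbb 1$. In the second case $\mathrm{Tr}(P\Lambda)<\delta^2$ in the block. If the block is one-dimensional, then $P=0$ and $P+\Lambda-\mathbb 1=0$. If it is two-dimensional, Lemma 1 gives $P+\Lambda-\mathbb 1\le\delta\mathbb 1$.

   Taking expectations and inserting (4) proves (c). ∎

#### 3. Conditional entropy bound

Let $E$ purify $\sigma$. As in the single-round bound of [MA23], we give the adversary a purification of the state that the device holds after announcing $y$. In our notation she holds $KYLE$.

**Theorem 8.** *Assume (2). For every device of size $s$ and every initial state, the equation $M$ satisfies*

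$$H(M|KYLE)\ \ge\ \kappa\,(\Delta-3\delta)-1 .$$

*If $\Delta>3\delta$, then also $H_{\min}^{\varepsilon}(M|KYLE)\ge\kappa$ for $\varepsilon=\sqrt{1-\Delta+3\delta}$.*

*Proof.* Fix $k,y$. Let $\phi$ be the normalized state of $D$, which $LE$ purifies, and let $\bar\phi=\sum_mM^m\phi M^m$. Put $g=\mathrm{Tr}(\Gamma\phi)$ and $\bar g=\mathrm{Tr}(\Gamma\bar\phi)$. Lemma 7(b) gives $\bar g\le2^{-\kappa}$. By Lemma 4 and data processing under the measurement $\{\Gamma,\mathbb 1-\Gamma\}$,

$$H(M|LE)\ge g\log\frac g{\bar g}+(1-g)\log\frac{1-g}{1-\bar g}\ge\kappa g-1 .$$

Averaging over $k,y$ and applying Lemma 7(c) proves the first claim.

For the second claim, let $\Phi$ be the pure state of all systems before the challenge, with $(k,y)$ recorded in two copies. The unit vector $\Phi'=\Gamma\Phi/\|\Gamma\Phi\|$ is at purified distance $\sqrt{1-\langle\Gamma\rangle_\sigma}\le\varepsilon$ from $\Phi$. Let $\{Z_m\}$ be a POVM on $LE$, which may depend on $k,y$. Lemma 7(b) says that $\|M^m\Gamma\|^2\le2^{-\kappa}$. So in the state $\Phi'$ this POVM guesses the equation with probability

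$$\sum_m\big\|M^m\Gamma\sqrt{Z_m}\,\Phi'\big\|^2\le2^{-\kappa}\sum_m\big\|\sqrt{Z_m}\,\Phi'\big\|^2=2^{-\kappa}.\qquad∎$$

### B. Entropy accumulation

The second-order term in the entropy accumulation theorem of [DFR20] grows with the length of the output, which here is $w+1$ bits per round. We avoid this by working directly with Lemma 7.

We split the final state according to the number of rounds in which it passed through $\Gamma$. Related splittings appear in [BF10] and [BCM+21, Section 8]. The resulting components need not be orthogonal, so we bound them as the coefficients of a polynomial.

Let $E$ be a system entangled with the device's initial memory and untouched during the protocol. Let $\Omega$ be the event of not aborting, $p_\Omega>0$ its probability, and $\rho_{|\Omega}$ the final state conditioned on it. Besides $E$, the adversary receives all keys, trapdoors and challenges. She does not receive the images, the pre-images or the discarded registers, since a device with memory could encode earlier equations in them.

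**Theorem 9.** *Assume (2), and run Protocol 1 with a device of size $s$. For $\varepsilon\in(0,1/2]$, set*

$$r=\max\Big\{\frac1{1-\beta},\frac2\beta\Big\},\qquad\nu=r\sqrt{\frac1{2n}\ln\frac{n+1}{\varepsilon^2p_\Omega}} .$$

*Then*

$$H_{\min}^\varepsilon(\mathbf O|\mathbf{KT}E)_{\rho_{|\Omega}}\ \ge\ n\Big[\beta\kappa\,(\Delta_0-3\delta-\nu)-\log(1+\beta)\Big]-\log\frac8{p_\Omega}.$$

*Proof.* Put $J=\beta n(\Delta_0-3\delta-\nu)$. If $J\le0$ the claim is trivial, so assume $J>0$. By enlarging $E$, we may also assume that the initial state $\psi$ is pure.

1. *A generating function.* For $z\in\mathbb C$, associate with the record $(k,y,T,a)$ of round $i$, where $a$ is the answer, the operator

$$A_i(z)=\begin{cases}\sqrt{p(k)(1-\beta)}\ \Pi^a\,C_{k,y}&T=0,\\[2pt]\sqrt{p(k)\beta}\ M^a\,(\mathbb 1-\Gamma+z\Gamma)\,C_{k,y}&T=1.\end{cases}$$

   We leave implicit the isometry that appends the messages to the memory. Summing over the records $h$ of all $n$ rounds, define

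$$\Psi(z)=\sum_h|h\rangle|h\rangle\otimes A_n(z)\cdots A_1(z)\psi=\sum_{j=0}^nz^j\Psi_j .$$

   The vector $\Psi(1)$ purifies the final state of the protocol. For any operator $B$ and any $t>0$, Parseval's identity on the circle $|z|^2=t$ gives

$$\sum_jt^j\|B\Psi_j\|^2\le\max_{|z|^2=t}\|B\Psi(z)\|^2.\tag{5}$$

2. *Components with small $j$ rarely pass.* Let $\theta=4\nu/r^2$ and $|z|^2=e^{-\theta/\beta}$. By Lemma 7(a), $\Gamma$ commutes with $V$. Hence, for every memory state $\sigma$,

$$\sum_{k,y,T,a}e^{\theta\chi_i}\,\mathrm{Tr}\big(A_i(z)\sigma A_i(z)^\dagger\big)=(1-\beta)\Big\langle e^{\theta\left(\frac P{1-\beta}-2\right)}\Big\rangle_\sigma+\beta\Big\langle e^{\theta\left(\frac{2V-\Gamma}\beta-2\right)}\Big\rangle_\sigma .$$

   The right side equals $\mathbb E\,e^{\theta Z}$ for a random variable $Z\in[-2,r-2]$. Its mean is $\langle P+2V-\Gamma\rangle_\sigma-2$, which is at most $3\delta$ by Lemma 7(c). Since $\sigma$ is arbitrary, Lemma 3 yields

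$$\sum_{k,y,T,a}e^{\theta\chi_i}A_i(z)^\dagger A_i(z)\le e^{3\theta\delta+\theta^2r^2/8}\,\mathbb 1 .$$

   Write $\Omega$ also for the projection onto accepting records, so that $\Omega\le e^{\theta(\sum_i\chi_i-n\Delta_0)}$. Applying the last display for $i=n,\dots,1$ and then (5), we obtain

$$\sum_je^{-\theta j/\beta}\|\Omega\Psi_j\|^2\le e^{n(3\theta\delta-\theta\Delta_0+\theta^2r^2/8)} .$$

   By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{j<J}\Omega\Psi_j\Big\|^2\le(n+1)\,e^{\theta J/\beta}\,e^{n(3\theta\delta-\theta\Delta_0+\theta^2r^2/8)}=(n+1)\,e^{-2n\nu^2/r^2}=\varepsilon^2p_\Omega.\tag{6}$$

3. *Components with large $j$ are hard to guess.* A guessing strategy consists of a POVM $\{Z_{\mathbf o}^{\mathbf k,\mathbf T}\}_{\mathbf o}$ on $E$ for each $\mathbf k,\mathbf T$. Define

$$G=\sum_h|h\rangle\langle h|\otimes\sqrt{Z_{\mathbf o}^{\mathbf k,\mathbf T}},$$

   where $\mathbf k,\mathbf T,\mathbf o$ are read from $h$. The probability of a correct guess in a unit vector $v$ is $\|Gv\|^2$.

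   Now take $|z|^2=2^\kappa$. Lemma 7(b) gives

$$\|M^m(\mathbb 1-\Gamma+z\Gamma)\|^2=\|M^m(\mathbb 1-\Gamma+2^\kappa\Gamma)M^m\|\le2 .$$

   Fix $\mathbf k,\mathbf T,\mathbf o$, and sum $\big\|A_n(z)\cdots A_1(z)\sqrt{Z^{\mathbf k,\mathbf T}_{\mathbf o}}\,\psi\big\|^2$ over the images and the pre-image answers, starting from round $n$. A pre-image round contributes a factor $p(k_i)(1-\beta)$. In an equation round the answer is fixed by $\mathbf o$, so the round contributes at most $2p(k_i)\beta$. The remaining factor $\big\|\sqrt{Z^{\mathbf k,\mathbf T}_{\mathbf o}}\,\psi\big\|^2$ sums to at most $1$ over $\mathbf o$.

   Summing over $\mathbf k,\mathbf T$ gives $\|G\Psi(z)\|^2\le(1+\beta)^n$. Let $\Psi'=\sum_{j\ge J}\Omega\Psi_j$. Since $G$ commutes with $\Omega$, Equation (5) and the Cauchy–Schwarz inequality give

$$\|G\Psi'\|^2\le(1+\beta)^n\sum_{j\ge J}2^{-\kappa j}\le2\,(1+\beta)^n\,2^{-\kappa J}.\tag{7}$$

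4. *Smoothing.* The unit vector $\Omega\Psi(1)/\sqrt{p_\Omega}$ purifies $\rho_{|\Omega}$. By (6), it is within Euclidean distance $\varepsilon$ of $\Psi'/\sqrt{p_\Omega}$. Hence it is within purified distance $\varepsilon$ of $\Psi'/\|\Psi'\|$, and $\|\Psi'\|^2\ge p_\Omega/4$.

   In the marginal of $\Psi'/\|\Psi'\|$ on $\mathbf{OKT}E$, the registers $\mathbf{OKT}$ are classical because of the second copy of $h$. By (7), its guessing probability is at most $8(1+\beta)^n2^{-\kappa J}/p_\Omega$. Taking logarithms completes the proof. ∎

### C. Randomness rates

Take $\beta=2/3$ and accept when at least a fraction $\omega$ of the rounds are won, so that $\Delta_0=3\omega-2$. For large $n$ and small $\delta$, the rate in Theorem 9 approaches

$$\tfrac23\,\kappa\,(3\omega-2)-\log\tfrac53 .$$

Every constant $\omega>2/3$ therefore gives a rate that grows with the security level. The threshold $2/3$ cannot be lowered. A device reaches it by preparing one pre-image and guessing the equation with coins known to the adversary.

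For a finite example, take $\omega=0.9$, $n=10^4$, $\varepsilon=10^{-5}$ and $p_\Omega\ge10^{-5}$. Suppose that $\mathcal F$ is $(2^{74}c_0s,\,0.01)$-secure. Then (2) holds with $\kappa=128$, we have $\nu<0.141$, and Theorem 9 certifies more than **44 bits per round**.

Asymptotically, for devices of polynomial size and constant $\delta$, we have three regimes.

- Polynomial security allows $\kappa=C\log\lambda$ for every constant $C$ and all large $\lambda$.
- Security against size $2^{\lambda^a}$ allows $\kappa=(2-o(1))\lambda^a$.
- Security against size $2^{w/\mathrm{polylog}\,w}$, with $w=\lambda^{\Omega(1)}$, allows $\kappa=w/\mathrm{polylog}\,w$. This is within a polylogarithmic factor of the length of the equation.

The reduction from LWE to the hardcore bit property in [BCM+21, Section 4] has polynomial overhead and loss. For their family, each regime thus follows from the corresponding hardness of LWE with quantum advice.

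## IV. Optimality of the single-round bound

The honest equation has $w$ bits of entropy whatever the security level, so one might hope for a proof that does not pay for entropy with hardness. We show that no black-box proof does so.

**Definition 10 (Black-box access).** Present a single-round device as a private register in a state $\sigma$, together with three unitaries $U_{\rm com},U_0,U_1$ acting on it and on message registers. The unitary $U_{\rm com}$ implements the instrument, and $L$ is part of the private register.

An algorithm with *black-box access* receives any number of independent private registers in the state $\sigma$, and has full control of the message registers. A *call* applies one of the three unitaries or its inverse, possibly controlled, to one private register. The algorithm cannot act on the private registers in any other way.

The attack in Lemma 7 has this form. The model allows rewinding, queries in superposition, and malformed keys such as lossy ones.

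**Theorem 11.** *Let $N\ge1$, and let $\omega_p,\omega_m\le1$ satisfy $\Delta=\omega_p+2\omega_m-2\ge0$. There are a device $\mathcal D_N$, not necessarily efficient, and a device $\mathcal D^*$ of size $\mathrm{poly}(\lambda)$ independent of $N$, such that:*

*(a) $\mathcal D_N$ wins the two tests with probabilities at least $\omega_p-\eta$ and $\omega_m-\eta$;*

*(b) the equation of $\mathcal D_N$ satisfies $H(M|KYLE)\le\Delta(\log N+1)$;*

*(c) for every black-box algorithm making $q$ calls, its final states with $\mathcal D_N$ and with $\mathcal D^*$ are within trace distance $q\sqrt{8/N}$.*

*Proof.* Steps 1–5 treat the case $\omega_p=\omega_m=1$. The private space $\mathcal H$ of the honest device has a basis $|z,b,x,a\rangle$, where $z=(k,y)$, $x\in\{0,1\}^w$ and $a$ is workspace. Its unitary $U_1$ adds the Hadamard-basis value of $(b,x)$ to the answer register.

1. *The efficient device.* The private space of $\mathcal D^*$ is $\mathcal H\oplus\mathcal H$. It starts in the honest initial state, in the first summand. Its unitaries $U_{\rm com}$ and $U_0$ are the honest ones on the first summand and the identity on the second.

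   Let $\mathsf S^*$ exchange the two copies of $|z,b,x,a\rangle$ when $\mathrm{Chk}_k(b,x,y)=1$, and fix them otherwise. Let $\mathsf R^*$ be the identity on the first summand and the honest $U_1$ on the second. The equation unitary of $\mathcal D^*$ is $\mathsf S^*\mathsf R^*\mathsf S^*$. All these operations have polynomial size.

2. *The low-entropy device.* The initial state of $\mathcal D_N$ also contains a uniformly random list $F=(d_1,\dots,d_N)$ of $w$-bit strings. Define

$$|\varphi_x^F\rangle=\frac1{\sqrt N}\sum_{j=1}^N(-1)^{d_j\cdot x}|j\rangle .$$

   Call $z$ *regular* if, for each $b$, at most one $x$ passes the check. We obtain $\mathcal D_N$ from $\mathcal D^*$ by three changes, made only for regular $z$.
   - In the second summand, the register $x$ is replaced by a register $j\in[N]$.
   - $\mathsf S^*$ is replaced by the unitary $\mathsf S$ that, for each passing $x$, exchanges $|z,b,x,a\rangle$ in the first summand with $|z,b,\varphi_x^F,a\rangle$ in the second. It fixes the orthogonal complement of these vectors.
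   - $\mathsf R^*$ is replaced by the unitary $\mathsf R$ that, on the second summand, adds $(u,d_j)$ to the answer register. Here $u$ is the Hadamard-basis value of $b$.

   All operations are controlled on $F$. When computing the view of an algorithm, we may therefore replace the random list by the uniform superposition $2^{-wN/2}\sum_F|F\rangle$. The next step stores $x$ in the Fourier basis of this register, in the spirit of [Zha19].

3. *An embedding.* Define a map $\iota$ from the private space of $\mathcal D^*$ to that of $\mathcal D_N$. On the second summand with regular $z$, set

$$\iota|z,b,x,a\rangle=2^{-wN/2}\sum_F|z,b,\varphi^F_x,a\rangle|F\rangle .$$

   On all other basis vectors, $\iota$ appends the uniform superposition over $F$. This is an isometry, because $\mathbb E_F\langle\varphi_x^F|\varphi_{x'}^F\rangle$ is $1$ for $x=x'$ and $0$ otherwise. It maps one initial state to the other, and it intertwines the two versions of $U_{\rm com}$ and of $U_0$.

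   It also satisfies $\mathsf R\iota=\iota\mathsf R^*$. Only the second summand with regular $z$ needs checking. Put the answer register in the Hadamard-basis state labelled $(b',x')$. Then $\mathsf R^*$ maps $(b,x)$ to $(b\oplus b',x\oplus x')$. The unitary $\mathsf R$ maps $b$ to $b\oplus b'$ and multiplies $|j\rangle$ by $(-1)^{d_j\cdot x'}$, which turns $\varphi^F_x$ into $\varphi^F_{x\oplus x'}$.

4. *The error of one call.* We claim that $\|\mathsf S\iota-\iota\mathsf S^*\|\le\sqrt{2/N}$. The difference is block diagonal in $(z,b,a)$. It vanishes on a block unless $z$ is regular and some $x^*$ passes the check. In that case it still vanishes on the first summand, and on the vector $|x^*\rangle$ of the second.

   It remains to consider $v=\sum_{x\ne x^*}c_x|x\rangle$ in the second summand, for which $\mathsf S^*v=v$. For each $F$, the operator $\mathsf S-\mathbb 1$ maps $\sum_xc_x|\varphi^F_x\rangle$ to $\gamma_F\,(|x^*\rangle-|\varphi^F_{x^*}\rangle)$, where

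$$\gamma_F=\frac1N\sum_{j=1}^N\sum_{x\ne x^*}c_x(-1)^{d_j\cdot(x\oplus x^*)} .$$

   The characters of $F$ in this sum are distinct, so $\mathbb E_F|\gamma_F|^2=\|v\|^2/N$. This proves the claim.

   Each call to the equation unitary, which is its own inverse, therefore contributes an error of at most $2\sqrt{2/N}$. The other calls contribute none. By the usual hybrid argument [BBBV97], the purified final states agree, after applying $\iota$ to each private register, up to Euclidean distance $q\sqrt{8/N}$. Tracing out the private registers proves (c).

5. *Winning probability and entropy.* With a correctly generated key, the state after $U_{\rm com}$ lies in the first summand and is supported on regular $z$ and passing $x$. On such states $\mathsf S\iota=\iota\mathsf S^*$ holds exactly, and the final $\mathsf S$ does not affect the answer. So both answers of $\mathcal D_N$ are distributed as the honest ones, which proves (a).

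   The adversary purifies the initial state and can therefore learn $F$. Given $F$, the equation takes at most $2N$ values, which proves (b).

6. *General $\omega_p,\omega_m$.* In both devices, let a coin in the initial state select one of three behaviours.
   - With probability $\Delta$, act as above.
   - With probability $2(1-\omega_m)$, measure the honest pre-image before the challenge and choose a uniformly random equation.
   - With probability $1-\omega_p$, measure the honest equation before the challenge and answer the pre-image test arbitrarily.

   These probabilities sum to $1$, and the resulting winning probabilities satisfy (a). In the last two cases the device leaves a copy of its equation in $L$, so these cases contribute no entropy, and (b) holds. They are efficient and identical in the two devices, so (c) is unaffected. ∎

Say that a black-box algorithm *certifies $h$ bits* at $(\omega_p,\omega_m)$ *with advantage $\delta$* if it has bias greater than $\delta$ whenever it is run with a device that satisfies Theorem 11(a) and has $H(M|KYLE)<h$. The device need not be efficient. The proofs of Lemma 7 and Theorem 8 show that our attack certifies $\kappa(\Delta-3\delta-3\eta)-1$ bits.

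**Corollary 12.** *Let $\Delta\ge0$. Suppose that a black-box algorithm of size $S$, making $q$ calls, certifies more than $\Delta\,(2\log(q/\delta)+9)$ bits with advantage $\delta$. Then $\mathcal F$ is not $(S+q\cdot\mathrm{poly}(\lambda),\,\delta/2)$-secure.*

*Proof.* Take $N=\lceil128q^2/\delta^2\rceil$, so that $\log N+1\le2\log(q/\delta)+9$. By Theorem 11(a) and (b), the algorithm has bias greater than $\delta$ with $\mathcal D_N$. By (c), replacing $\mathcal D_N$ with $\mathcal D^*$ changes the bias by at most $2q\sqrt{8/N}\le\delta/2$. The algorithm together with $\mathcal D^*$ is a circuit of the stated size. ∎

Theorem 11(c) is a statistical statement, so the same argument applies to reductions that attack LWE directly.

Finally, take $\delta=1/\log q$. The inequality in (2) then allows $\kappa=2\log q-O(\log\log q)$, and $\kappa\delta\le2$. Theorem 8 and Corollary 12 give the two sides of (1).

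## V. Conclusion and outlook

The equation test certifies an amount of randomness that grows with the security level, at every constant violation of the classical bound. To first order, each doubling of the attacker's permitted size adds $2\Delta$ bits to the single-round bound, and black-box proofs can add no more.

Several questions remain.

1. Theorem 11 concerns the single-round quantity. For $\omega_p<1$ it uses the adversary's access to the discarded register, which she does not have in Theorem 9. Can the accumulated rate be higher in that regime?

2. Corollary 12 does not cover reductions that inspect the device's circuit or act on its private memory, for instance by replacing its state with different advice. Can such a reduction obtain polynomially many bits per equation from polynomial hardness?

3. Protocol 1 spends a fresh key on each round, so we have shown certification but not expansion. Keys cannot simply be reused, since a device may repeat one guessed equation [BCM+21]. Is there an additional check under which one key supports many high-entropy equations?
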